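# AN ORDER BARRIER FOR PROJECTION-FREE RUNGE–KUTTA SOLVERS OF NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis constructed a family of vector fields on the feasible set of a nonlinear program, and proposed to keep their discretizations feasible by selecting the time step. We determine how fast such a discretization can converge if it never projects and never evaluates the field at an infeasible point. For every explicit Runge–Kutta method, the optimal convergence exponent at a nondegenerate minimizer on a curved boundary is given by a formula in the Butcher tableau and the eigenvalues of the field. The formula contains an order barrier. If a normal eigenvalue exceeds twice the slowest tangential one, then from an open set of initial points no step selection makes Euler's method, or any method of order three or more, converge faster than polynomially. The explicit midpoint rule converges linearly on the same problems. A single backtracking rule approaches all the optimal exponents. It also converges to the set of critical points from every strictly feasible initial point, with no assumption on the curvature of the constraints.

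## 1. Introduction

Consider the Nonlinear Programming (NLP) problem

$$\min\{\theta(x):x\in S\},\qquad S=\{x\in\mathbb R^n: g_j(x)\le 0,\ j=1,\dots,k\},\tag{1.1}$$

with $C^2$ data. In [6], Karafyllis used the objective as a Control Lyapunov Function to design explicit systems $\dot x=F(x)$ that leave $S$ invariant and whose equilibria are the Karush–Kuhn–Tucker (KKT) points. An extension to the whole space is given in [8].

Section 3 of [6] builds on [7] to turn these systems into algorithms, after eliminating any equality constraints. The first algorithm projects onto the nearly active constraints. The second relies on step selection alone. Its convergence is established under a curvature condition, (3.13) in [6], which holds for linear constraints but fails in the nonlinear example of that paper. The family also has members of high regularity, intended for Runge–Kutta (RK) methods of high order. This suggests the following question.

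> *How fast can an explicit RK method for $\dot x=F(x)$ converge if the time step is the only means of keeping its evaluation points in $S$? Does high order help?*

The closest work that we know is by Wang and Fazlyab [12]. They observe that an Euler step of the safe gradient flow [1] from a boundary point can be infeasible for every step size. They remove the difficulty by changing the field, following the moving balls method [2]. They do not determine what step selection can achieve from the interior.

Numerical analysis has order barriers for positivity [3], positive definiteness [4] and contractivity [9], and related restrictions for energy stability [10, 11]. In particular, [10] shows that certain first order methods preserve norm bounds which many methods of higher order violate. These results concern the preservation of a property over a class of equations. Here the equation is fixed, small enough steps from interior points are always feasible, and the issue is the best rate over all step sequences.

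We prove the following.

- A lower bound on the error, valid for every step selection (Theorem 2.2).
- Global convergence of a projection-free algorithm, for every field of [6] and every explicit RK method, without condition (3.13) of [6] (Theorem 3.1).
- A matching upper bound for this algorithm (Theorem 3.2). Consequently, two is the highest order at which linear convergence can be guaranteed regardless of the gains (Corollary 3.3).

Section 2 treats the lower bound and Section 3 the algorithm. Section 4 gives examples and Section 5 concludes. Three auxiliary lemmas are proved in the Appendix.

**Notations.** A prime denotes transposition, and gradients are row vectors. We write $t^+=\max(t,0)$, componentwise for vectors. The slacks are $s_j=-g_j$. The set of points where all slacks are positive is $S^\circ$, and $\Phi$ is the set of KKT points. The letters $c,C$ denote positive constants that may change from line to line.

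## 2. The limits of step selection

We use the standing assumptions of [6].

**(H1)** *$S$ is non-empty and the sublevel sets of $\theta$ in $S$ are compact.*

**(H2)** *At each point of $S$, the gradients of the active constraints are linearly independent.*

Let $B$ be the Jacobian of $g$, and put

$$G=\operatorname{diag}(g),\quad Q=BB'-G,\quad P=Q^{-1}B,\quad M=I-B'P,\quad v=P\nabla\theta'.$$

The fields of [6] are

$$F=-MR_1M\nabla\theta'-P'G\,(R_2G-\operatorname{diag}(a))\,v-P'R_3v^+,\qquad R_3=\operatorname{diag}\big(b_j+c_j(v_j^+)^{2p_j}\big).\tag{2.1}$$

The free parameters are integers $p_j\ge1$ and $C^1$ functions $R_1\succ0$, $R_2\succeq0$, $a_j,b_j,c_j\ge0$. They satisfy $b_j+c_j>0$, and at least one of $R_2$, $\operatorname{diag}(a)$ is positive definite.

By [6, Lemma 2.2 and Theorem 2.3], $F$ is locally Lipschitz near $S$, and solutions starting in $S$ remain there for all $t\geq 0$. Moreover, $F=0$ on $\Phi$ and $\nabla\theta F<0$ on $S\setminus\Phi$. There are also continuous functions $\omega_j$, written out in the Appendix, such that

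$$\nabla s_jF=-\omega_js_j+(R_3v^+)_j.\tag{2.2}$$

In particular, $S^\circ$ is positively invariant.

For the study of rates, fix $x^*\in\Phi$ with multiplier $\mu$ and non-empty active set $J$. Let $\mathcal L=\theta+\mu'g$ and $T=\bigcap_{j\in J}\ker\nabla g_j(x^*)$.

**(H3)** *We have $\mu_j>0$ and $a_j(x^*)>0$ for $j\in J$, and $\nabla^2\mathcal L(x^*)$ is positive definite on $T$. The data and the parameters are $C^\infty$ near $x^*$, with $b_j\equiv0$ and $p_j\ge3$ for $j\notin J$.*

Thus $x^*$ is a nondegenerate minimizer, and $F$ is one of the regular members of the family.

**Lemma 2.1:** *Under (H1)–(H3), near $x^*$ the field $F$ is $C^6$ and*

$$\nabla s_jF=-\omega_js_j,\qquad \omega_j^*:=\omega_j(x^*)=a_j(x^*)\mu_j\qquad(j\in J).\tag{2.3}$$

*The matrix $\Lambda=-DF(x^*)$ leaves $T$ invariant. Its eigenvalues on $T$ are real and positive, and its other eigenvalues are the numbers $\omega_j^*$, $j\in J$.*

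We consider the case where the slowest motion is tangential and the boundary is curved in that direction.

**(H4)** *The smallest eigenvalue $\lambda$ of $\Lambda$ is simple, its eigenvector $\xi$ lies in $T$, and $\xi'\nabla^2g_j(x^*)\xi>0$ for $j\in J$.*

The last condition holds whenever the active constraints are strongly convex. Define

$$\gamma_j=\omega_j^*/\lambda-2>-1,\qquad \gamma=\max_{j\in J}\gamma_j.$$

Let $\Omega$ be the set of points of $S^\circ$ whose solution tends to $x^*$. It contains all points of $S^\circ$ near $x^*$, and such points exist by (H2).

A consistent explicit RK method with $L$ stages and step $h\geq0$ computes

$$X_l=x+h\sum_{m<l}\alpha_{lm}F(X_m),\qquad l=1,\dots,L+1,$$

and returns $\hat x=X_{L+1}$. Its nodes are $\zeta_l=\sum_m\alpha_{lm}$, with $\zeta_{L+1}=1$, and its weights are $\beta_m=\alpha_{L+1,m}$. We call the step *feasible* if all the points $X_l$ lie in $S$. A *feasible sequence* $(x_i)$ is one produced by feasible steps $h_i$. The steps may be chosen in any way, even with full knowledge of the problem and its solution.

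Define

$$d_l=\zeta_l^2-2\sum_m\alpha_{lm}\zeta_m,\qquad d=\max_{l\le L+1}d_l,$$

$$e_0=2\sum_l\beta_l\zeta_l-1,\qquad e_1=\sum_l\beta_l\zeta_l^2-\tfrac13,\qquad e_2=2\sum_{l,m}\beta_l\alpha_{lm}\zeta_m-\tfrac13.$$

These are residuals of the classical stage order and order conditions [5]. Order at least two means $e_0=0$, and order at least three means $e_0=e_1=e_2=0$.

If $l$ is the first index with $\zeta_l\ne0$, all earlier stages equal $x$. Hence

$$X_l=x+\zeta_lhF(x),\qquad d\ge d_l=\zeta_l^2>0.\tag{2.4}$$

We now assign numbers $\sigma$ and $\Gamma_j$ to the method, and put $\Gamma=\max_{j\in J}\Gamma_j$.

| Method | $\sigma$ | $\Gamma_j$ |
|---|---|---|
| $e_0<0$ | $1$ | $\gamma_j$ |
| $e_0=0$ | $2$ | $\gamma_j-\big(e_1\gamma_j-e_2(\gamma_j+3)\big)^+/d$ |
| $e_0>0$ | $2$ | $-1$ |

**Theorem 2.2:** *Suppose that (H1)–(H4) hold and $\Gamma>0$.*

*(a) For every $r>0$ there is a non-empty open set $U\subset\Omega$, with $x^*$ in its closure, such that every feasible sequence with steps in $[0,r]$ that meets $U$ satisfies*

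$$\lim_{N\to\infty}N^{\rho}\,|x_N-x^*|=+\infty\qquad\text{for all }\rho>\sigma/\Gamma.\tag{2.5}$$

*If the active constraints are convex, this also holds with no upper bound on the steps.*

*(b) For almost every $x_0\in\Omega$ there is $r>0$ such that every feasible sequence starting at $x_0$ with steps in $[0,r]$ satisfies (2.5).*

**Remark 2.3:** The mechanism is as follows. Along a typical solution, the distance to $x^*$ decays like $e^{-\lambda t}$ and the slack like $e^{-\omega_j^*t}$. The Euler stage (2.4) consumes slack of order $h^2e^{-2\lambda t}$. When $\omega_j^*>2\lambda$, a method that follows the solution accurately must therefore take smaller and smaller steps. An inward local error of order $h^3$ per step can restore enough slack, but an error of order $h^4$ cannot.

For the proof, translate so that $x^*=0$. Write $x=y\xi+u$, where $u$ lies in the $\Lambda$-invariant complement of $\xi$. On this complement, choose an inner product such that $\langle u,\Lambda u\rangle\ge(\lambda+4\eta)\|u\|^2$ for some $\eta>0$. For $y\ne0$ and $j\in J$, put

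$$\nu=\frac{\|u\|}{|y|}+|y|^{1/2},\qquad \tau=-\log|y|,\qquad w_j=\frac{s_j}{\kappa_jy^2},\qquad \kappa_j=\tfrac12\lambda^2\xi'\nabla^2g_j(0)\xi.$$

Let $K_\delta=\{x:y\ne0,\ \nu<\delta\}$. On this open set, $|x|$ is comparable to $|y|$. A hat denotes evaluation at $\hat x$.

**Lemma 2.4:** *There are $\delta_0,r_0>0$ such that, for $x\in K_{\delta_0}$ and $0\le h\le r_0$,*

$$\hat\nu\le(1-ch)\nu,\qquad \hat\tau-\tau=\lambda h\,(1+O(\nu+h))\ge\lambda h/2.\tag{2.6}$$

*Moreover, $\nu(x(t))\to0$ along every solution starting in $K_{\delta_0}$, and along the solution starting at almost every point of $\Omega$.*

If $e_0\ne0$, put $q=2$ and $E_j=e_0$. If $e_0=0$, put $q=3$ and $E_j=\lambda(e_1\gamma_j-e_2(\gamma_j+3))$.

**Lemma 2.5:** *After decreasing $\delta_0$ and $r_0$, the following hold uniformly for $x\in K_{\delta_0}\cap S$, $0\le h\le r_0$ and $j\in J$:*

$$\frac{s_j(X_l)}{\kappa_jy^2}=w_j(1+O(h))-(d_l+O(\nu+h))h^2,\tag{2.7}$$

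$$\frac{\hat s_j}{\kappa_jy^2}=w_j\big(1-h(\omega_j^*+O(\nu+h))\big)+(E_j+O(\nu+h))h^q,\tag{2.8}$$

$$\hat w_j=w_j\big(1-\lambda h(\gamma_j+O(\nu+h))\big)+(E_j+O(\nu+h))h^q.\tag{2.9}$$

*Furthermore, for every $r>0$ there are $\delta_r,C_r>0$ such that every feasible step $h\le r$ from a point of $K_{\delta_r}$ satisfies*

$$h^2\le C_rw_j.\tag{2.10}$$

**Proof of Theorem 2.2:** Since $\Gamma>0$, we have $e_0\le0$. Choose $j$ with $\Gamma_j=\Gamma$ and write $w=w_j$. For small $\delta$, let

$$U_0=\{x\in K_\delta\cap S:w<\delta\},\qquad U=U_0\cap S^\circ.$$

By (2.10), a feasible step $h\le r$ from $U_0$ has $h\le(C_r\delta)^{1/2}\le r_0$. So (2.6)–(2.9) apply to it.

If $e_0=0$, use (2.7) at a stage with $d_l=d$. Feasibility gives $h^2\le(1+O(\nu+h))w/d$, which we insert in the last term of (2.9). If $e_0<0$, we use (2.9) directly. In both cases,

$$\hat w\le w\big(1-\lambda h(\Gamma-C(\nu+h))\big)-\tfrac12|e_0|h^2.\tag{2.11}$$

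For small $\delta$ this gives $\hat w\le(1-\lambda\Gamma h/2)w$. Together with (2.6), it shows that a feasible sequence cannot leave $U_0$.

Consider such a sequence, and index $\nu,\tau,w$ by the iteration number. If $\sum h_i<\infty$, then $\tau_i$ is bounded and (2.5) is immediate. Otherwise $\nu_i\to0$ and $w_i\to0$, and then $h_i\to0$ by (2.10).

Fix $0<\vartheta<\Gamma$ and put $Z_i=e^{\vartheta\tau_i/2}$. For large $i$, (2.6) and (2.11) give

$$w_{i+1}Z_{i+1}^2+\tfrac12|e_0|h_i^2Z_{i+1}^2\le w_iZ_i^2,\qquad 0\le Z_{i+1}-Z_i\le Ch_iZ_i.$$

If $e_0=0$, then $w_iZ_i^2$ is bounded. By (2.10), so is $h_iZ_i$, and hence $Z_N=O(N)$. If $e_0<0$, the increments of $Z_i$ are square summable, and the Cauchy–Schwarz inequality gives $Z_N=O(N^{1/2})$. Thus in both cases

$$|y_N|=Z_N^{-2/\vartheta}\ge cN^{-\sigma/\vartheta}.$$

Since $\vartheta<\Gamma$ was arbitrary, (2.5) follows.

By Lemma 2.4, $U\subset\Omega$, and $\nu\to0$ along almost every solution in $\Omega$. Along such a solution, (2.3) gives

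$$\dot w=-\lambda(\gamma_j+O(\nu))w.$$

Since $\gamma_j\ge\Gamma>0$, the solution eventually stays in $U$. In particular, $U$ is non-empty and $x^*$ lies in its closure.

If $g_j$ is convex, construct $U_0$ with $r=1$ and $C_1\delta<1$. The steps $h\geq0$ for which the stage (2.4) satisfies $g_j\le0$ form an interval containing $0$. The proof of (2.10) uses only this inequality, so the interval does not contain $1$. Longer steps are therefore infeasible too. This proves (a).

For (b), take $x_0$ whose solution lies in $U$ at some time $t_0$, where $U$ is constructed with $r=1$. The arc $x([0,t_0+1])$ is compact and avoids $x^*$. Consistent RK methods with variable steps converge uniformly on bounded time intervals as the maximal step tends to zero [5, Section II.3]. Hence, for small $r$, every sequence with $\sum h_i>t_0$ meets $U$, and every other sequence stays away from $x^*$. ◁

## 3. A step selection that attains the bounds

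The following algorithm uses neither $x^*$ nor any eigenvalue.

**Algorithm:** Choose $r>0$, $\varepsilon\in(0,1/2]$ and $x_0\in S^\circ$. At $x=x_i$, set $x_{i+1}=x_i$ if $F(x)=0$. Otherwise, let $h_i$ be the first of $h=r,(1-\varepsilon)r,(1-\varepsilon)^2r,\dots$ that passes the tests below, and set $x_{i+1}=\hat x$.

- **(T1)** All $X_l$ lie in $S$. Each stage is checked before $F$ is evaluated there.
- **(T2)** $s_j(\hat x)\ge\max\{s_j(x)/2,\ (1-\varepsilon h)s_j(x)+h\nabla s_j(x)F(x)\}$ for $j=1,\dots,k$.
- **(T3)** $\theta(\hat x)\le\theta(x)+\frac h2\nabla\theta(x)F(x)$.

Test (T3) is Armijo's condition. Test (T2) prevents a slack from decaying appreciably faster than it does under the flow.

**Theorem 3.1:** *Assume (H1) and (H2). For every field (2.1), every consistent explicit RK method and every $x_0\in S^\circ$, the algorithm is well defined. Its iterates are bounded and strictly feasible, and all their accumulation points lie in $\Phi$.*

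**Theorem 3.2:** *Assume (H1)–(H4). There are $C_0,\varepsilon_0>0$ with the following property. Let $x_0\in K_{\delta_0}\cap S^\circ$, $r\le r_0$ and $\varepsilon\le\varepsilon_0$, and put $\vartheta=\Gamma+C_0\varepsilon$.*

*(a) If $\vartheta>0$, then $|x_N-x^*|=O(N^{-\sigma/\vartheta})$.*

*(b) If $\vartheta<0$, the steps are bounded away from zero and $|x_N-x^*|=O(e^{-cN})$.*

*The same conclusions hold for almost every $x_0\in\Omega$, provided $r$ is below a positive threshold depending on $x_0$.*

When $\Gamma>0$, it follows that for every $x_0\in U$ the supremum of the exponents attainable by feasible sequences is **exactly $\sigma/\Gamma$**. When $\Gamma=0$ every power rate is attainable, and when $\Gamma<0$ linear convergence is attainable.

**Corollary 3.3:** *Assume (H1)–(H4), and consider the initial points and step bounds of Theorems 2.2 and 3.2.*

*(a) If $a_j(x^*)\mu_j<2\lambda$ for all $j\in J$, every consistent explicit RK method admits linearly convergent feasible sequences.*

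*(b) If $a_j(x^*)\mu_j>2\lambda$ for some $j\in J$, the optimal exponent is $1/\gamma$ for Euler's method and $2/\gamma$ for every explicit RK method of order at least three.*

*(c) The explicit midpoint rule admits linearly convergent feasible sequences for every value of $\gamma$.*

Indeed, $\Gamma<0$ whenever $\gamma<0$. Euler's method has $e_0=-1$, and order three gives $\Gamma=\gamma$. The midpoint rule has $e_0=0$, $e_1=-1/12$, $e_2=-1/3$ and $d=1/4$, so

$$\Gamma_j=\gamma_j-4(1+\gamma_j/4)=-4.$$

**Proof of Theorem 3.1:** Near any point of $S^\circ\setminus\Phi$, we have $X_l=x+O(h)$ and $\hat x=x+hF(x)+O(h^2)$ uniformly. All sufficiently small steps therefore pass the tests, and the accepted steps are locally bounded below. By (T2), the iterates stay in $S^\circ$.

We may assume that no iterate lies in $\Phi$. By (T3) and (H1), the iterates lie in a compact set. The accepted stages lie in the closed set $S$ and are bounded, by induction on $l$. Hence $|x_{i+1}-x_i|\le Ch_i$.

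Suppose that $\sum h_i<\infty$. Then $x_i$ converges to some $\bar x$. By (2.2) and (T2),

$$s_j(x_{i+1})\ge\max(1/2,\,1-Ch_i)\,s_j(x_i),$$

so $\bar x\in S^\circ$. Since $h_i\to0$, the local lower bound on the steps forces $\bar x\in\Phi$.

Suppose that $\sum h_i=\infty$, and put $\psi_i=|\nabla\theta(x_i)F(x_i)|$. Test (T3) gives $\sum h_i\psi_i<\infty$. By Lipschitz continuity,

$$\psi_i^2-\psi_{i+1}^2\le2\psi_i(\psi_i-\psi_{i+1})\le Ch_i\psi_i.$$

The bounded sequence $\psi_i^2$ thus has summable decreases, so it converges. Its limit is zero because $\sum h_i=\infty$. Every accumulation point therefore lies in $\Phi$. ◁

**Proof of Theorem 3.2:** By (2.6), the iterates remain in $K_{\delta_0}$, where $F\ne0$. If $\sum h_i$ were finite, they would converge to a point of $K_{\delta_0}$, contrary to Theorem 3.1. Hence $\sum h_i=\infty$ and $\nu_i\to0$.

Define

$$A_j=\max\{d,\ 4(-E_j)^+/\varepsilon\},\qquad z=\min_{j\in J}w_j/A_j.$$

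Fix $h_*\in(0,r)$, sufficiently small relative to $\varepsilon$, and consider iterations late enough that $\nu<\min(h_*,\delta_r)$. The constants in the $O$-terms of Steps 1 and 2 do not depend on $\varepsilon$.

*Step 1: a trial step with $h\le2h_*$ and $h^\sigma\le(1-\varepsilon)z$ passes all the tests.*

For $j\notin J$ the slacks are bounded away from zero, so their tests hold when $h_*$ is small. For $j\in J$ we have $dh^2\le(1-\varepsilon)w_j$, and (2.7) gives (T1).

For small $h$, the second entry of the maximum in (T2) is the larger one. By (2.3) and (2.8), the test then reduces to

$$w_jh(\varepsilon+O(\nu+h))+(E_j+O(\nu+h))h^q\ge0.$$

This is clear if $E_j>0$. If $E_j\le0$, then $q=\sigma+1$, so $h^q\le hw_j/A_j$. The inequality follows from $|E_j|/A_j\le\varepsilon/4$ and $A_j\ge d$.

For (T3), write $\theta=\mathcal L+\sum_{j\in J}\mu_js_j$ and put $V=y^2+\sum_{j\in J}s_j$. By (H3),

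$$-\nabla\theta F=\lambda y^2\big(\xi'\nabla^2\mathcal L(0)\xi+O(\nu)\big)+\sum_{j\in J}\mu_j\omega_js_j\ge cV.$$

Also $\nabla\mathcal L=O(|y|)$ and $\hat x-x=hF+O(h^2|y|)$. Taylor's formula for $\mathcal L$, together with (2.8), gives

$$\theta(\hat x)-\theta(x)=h\nabla\theta F+O\big(h(\nu+h)V\big).$$

So (T3) holds.

*Step 2: an accepted step $h<h_*$ satisfies*

$$h^\sigma>(1-\varepsilon)^3z,\qquad \hat z\ge z\big(1-\lambda h(\Gamma+C\varepsilon)\big).\tag{3.1}$$

The trial step $h/(1-\varepsilon)\le2h_*$ was rejected, so Step 1 gives the first inequality. By (T2) and (2.6), every $j\in J$ satisfies

$$\hat w_j\ge w_j\big(1-\lambda h(\gamma_j+C\varepsilon)\big).\tag{3.2}$$

We show that each $\hat w_j/A_j$ obeys the second bound in (3.1).

- If $E_j\le0$, then $\gamma_j=\Gamma_j\le\Gamma$, and (3.2) suffices.
- If $E_j>0$ and $w_j/A_j\ge(1+\varepsilon)z$, then (3.2) gives $\hat w_j/A_j\ge(1+\varepsilon/2)z$. This suffices because $h_*$ is small relative to $\varepsilon$.
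- If $E_j>0$ and $w_j/A_j<(1+\varepsilon)z$, then $A_j=d$ and $h^2\ge(1-4\varepsilon)w_j/d$. Insert this in (2.9). When $e_0=0$, we have $E_j/d=\lambda(\gamma_j-\Gamma_j)$ and obtain $\hat w_j\ge w_j(1-\lambda h(\Gamma_j+C\varepsilon))$. When $e_0>0$, we obtain $\hat w_j\ge(1+c)w_j\ge(1+\lambda h)w_j$, which suffices since $\Gamma=-1$.

This proves (3.1). By (2.6), it implies $\hat z\ge ze^{-\vartheta(\hat\tau-\tau)}$ for a suitable $C_0$.

*Step 3: conclusion.*

If an accepted step has $h\ge h_*$, then (2.10) bounds every $w_j$ from below. Test (T2) and $|\hat y|\le|y|$ give $\hat w_j\ge w_j/2$. Combining the two kinds of steps, for all large $i$ we have

$$z_{i+1}\ge\min\{c,\ z_ie^{-\vartheta(\tau_{i+1}-\tau_i)}\},\qquad h_i\ge\min\{h_*,\ (z_i/8)^{1/\sigma}\}.$$

If $\vartheta<0$, then $z_i$ and $h_i$ are bounded below. So $\tau_i$ grows at least linearly, which is (b).

If $\vartheta>0$, induction gives $z_i\ge ce^{-\vartheta\tau_i}$, and hence $\tau_{i+1}-\tau_i\ge ce^{-\vartheta\tau_i/\sigma}$. By convexity of the exponential, $e^{\vartheta\tau_i/\sigma}$ increases by at least a fixed amount at each step. This is (a).

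Finally, almost every solution in $\Omega$ reaches the open set $K_{\delta_0}$ at some time $t_0$, along a compact arc disjoint from the closed set $\Phi$. For small $r$ the iterates follow this arc, and Theorem 3.1 excludes $\sum h_i\le t_0$. They therefore enter $K_{\delta_0}$. ◁

## 4. Examples

**Example 4.1 (the disc).** Minimize $\theta=x_2$ subject to $|x|^2-1\le0$ in $\mathbb R^2$. Take $R_2=0$, $a_1=b_1=1$ and $c_1=0$, as in the experiments of [6], and $R_1=\lambda I$ with $0<\lambda<1/2$.

At $x^*=(0,-1)$ we have $\mu=1/2$ and $\nabla^2\mathcal L=I$. The tangential eigenvalue is $\lambda$ and the normal one is $1/2$. Hence (H1)–(H4) hold with $\gamma=1/(2\lambda)-2$.

The two-stage method of order two with node $\zeta\in(0,1]$ has $e_1=\zeta/2-1/3$, $e_2=-1/3$ and $d=\zeta^2$. Thus

$$\Gamma=\gamma\Big(1-\frac1{2\zeta}\Big)-\frac1{\zeta^2}.$$

The table gives the optimal rates for $\lambda=0.1$, that is, $\gamma=3$. Powers are understood up to an arbitrarily small change of the exponent.

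| Method | Order | $\Gamma$ | Optimal rate for $\gamma=3$ |
|---|---|---|---|
| Euler | 1 | $\gamma$ | $N^{-1/3}$ |
| Extragradient, $x+hF(x+hF(x))$ | 1 | $-1$ | linear |
| Midpoint, $\zeta=1/2$ | 2 | $-4$ | linear |
| Ralston, $\zeta=2/3$ | 2 | $(\gamma-9)/4$ | linear |
| Heun, $\zeta=1$ | 2 | $(\gamma-2)/2$ | $N^{-4}$ |
| Any explicit method of higher order | $\ge3$ | $\gamma$ | $N^{-2/3}$ |

**Example 4.2 (jamming).** The projection-free algorithm of [6, Remark 3.5] was observed there to converge in experiments where its curvature condition fails. On the disc, in exact arithmetic, it fails from an open set of interior points.

Take $\bar x$ on the circle with $\bar x_2<0$ and $\bar x_1\ne0$, so that $|F(\bar x)|=\lambda|\bar x_1|$. Suppose that the tolerance of that algorithm is below $2\lambda^2\bar x_1^2$. Near $\bar x$, its quadratic model of $g(x+hF(x))$ is then exact.

From an interior point close to $\bar x$, it selects the small positive root of this quadratic, since its other candidate steps are bounded below. The step is accepted because $\theta$ is linear. The new point lies on the circle and is not critical. There $g=\nabla gF=0$, so every later step is zero. The algorithm of Section 3 converges to $x^*$ from the same initial points.

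**Example 4.3 (the safe gradient flow).** The field of [1] is the projection of $-\nabla\theta'$ onto $\{u:Bu\le-\alpha g\}$, where $\alpha>0$ is a gain. Near a nondegenerate minimizer, this quadratic program has the constant active set $J$. The field is therefore smooth there and satisfies (2.3) with $\omega_j\equiv\alpha$. Its tangential eigenvalues are those of $\nabla^2\mathcal L(x^*)$ restricted to $T$.

The proof of Theorem 2.2(a) uses only these local properties and (H4). So if (H4) holds and $\alpha>2\lambda$, then from an open set of initial points the exponent of any feasible Euler sequence is at most $\lambda/(\alpha-2\lambda)$. For explicit methods of order at least three, it is at most twice that number. Both bounds tend to zero as $\alpha\to\infty$, the limit in which the field approximates the projected gradient.

## 5. Conclusions

Step selection alone gives a globally convergent feasible discretization of every field in the family (2.1). Its speed at a curved boundary is governed by the ratios $a_j(x^*)\mu_j/\lambda$. If they are all below two, every explicit method can converge linearly. If one exceeds two, all methods of order at least three share the same polynomial limit, while the midpoint rule remains linear. This gives a criterion for choosing the free parameters and the integrator together.

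At the threshold $\Gamma=0$ we obtain every power rate, but we do not decide whether linear convergence is possible. We also do not classify schemes whose internal stages may leave $S$, as allowed in [6, Remark 3.4]. The distinction is void for Euler's method, but it matters in general. For instance, Heun's method has $E_j>0$, so by (2.6) and (2.8) a small constant step keeps its iterates in $K_\delta\cap S$ for small $\delta$.

## Appendix

**Proof of Lemma 2.1:** The definitions give $BM=-GP$ and $BP'=I+GQ^{-1}$. Put $f=G(R_2G-\operatorname{diag}(a))v+R_3v^+$. Multiplying (2.1) by $B$ gives (2.2), wherever $Q$ is invertible, with

$$\omega=(R_2G-\operatorname{diag}(a))v+Q^{-1}f-PR_1M\nabla\theta'.$$

On the face $\{g_j=0,\ j\in J\}$ we have $G\mu=0$, and therefore

$$M\nabla\theta'=M\nabla\mathcal L',\qquad v=P\nabla\mathcal L'-\mu.$$

At $x^*$ this gives $v=-\mu$, $f=0$ and $\omega_j^*=a_j(x^*)\mu_j$. For $j\in J$ we have $v_j<0$ near $x^*$, which proves (2.3). For $j\notin J$, the function $(R_3v^+)_j=c_j(v_j^+)^{2p_j+1}$ is $C^6$ and is $O(|x-x^*|^2)$. Hence $F$ and $\omega$ are $C^6$.

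Differentiating (2.3) gives

$$\nabla s_j(x^*)\Lambda=\omega_j^*\nabla s_j(x^*).\tag{A.1}$$

So $T$ is invariant, and the eigenvalues on the quotient by $T$ are the $\omega_j^*$.

On the face, $F=-W\nabla\mathcal L'+O(|x-x^*|^2)$, where

$$W=MR_1M+P'(GR_2G-G\operatorname{diag}(a))P$$

is evaluated at $x^*$. This matrix is symmetric and satisfies $W\succeq MR_1M$. Its range lies in $T$, by the two identities at the start of the proof.

If $Mu=0$, then $u=B'Pu$ and $GPu=0$. Thus $Pu$ is supported on $J$, and $u\in T^\perp$. It follows that $W$ is positive definite on $T$. So $\Lambda|_T$ is a product of two positive definite operators on $T$, and its eigenvalues are real and positive. ◁

**Proof of Lemma 2.4:** We have $\hat x=R(-h\Lambda)x+O(h|x|^2)$, where $R(t)=1+t+O(t^2)$ is the stability polynomial of the method. For small $h$ and $\nu$, this gives

$$\hat y=y\big(1-\lambda h+O(h^2+h|y|)\big),\qquad \|\hat u\|\le(1-(\lambda+3\eta)h)\|u\|+Chy^2.$$

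The estimate for $\tau$ follows. We also obtain

$$\hat\nu\le(1-\eta h)\frac{\|u\|}{|y|}+Ch|y|+(1-\lambda h/4)|y|^{1/2}.$$

Since $|y|\le\delta_0|y|^{1/2}$, this proves (2.6) for small $\delta_0$. Applying (2.6) to Euler's method and letting $h\to0$ gives $\nu(x(t))\le e^{-ct}\nu(x(0))$ for solutions starting in $K_{\delta_0}$.

Take a small ball about $0$ for the norm $(y^2+\|u\|^2)^{1/2}$. It is positively invariant, $|y|^{1/2}<\delta_0/2$ on it, and the Lipschitz constant of $F(x)+\Lambda x$ on it is as small as we wish. Let $\mathcal N$ be the relatively closed set of points in the ball whose solutions never enter $K_{\delta_0}$. Along these solutions $\|u\|\ge\delta_0|y|/2$. Hence $\frac{d}{dt}\|u\|\le-(\lambda+3\eta)\|u\|$, and $|x(t)|=O(e^{-(\lambda+3\eta)t})$.

Now consider two distinct solutions in the ball whose initial difference is parallel to $\xi$. While $\|\Delta u\|\le|\Delta y|$, we have

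$$\tfrac{d}{dt}|\Delta y|\ge-(\lambda+\eta)|\Delta y|.$$

When $\|\Delta u\|=|\Delta y|$, we also have $\frac d{dt}\|\Delta u\|\le-(\lambda+3\eta)\|\Delta u\|$. The inequality $\|\Delta u\|\le|\Delta y|$ therefore persists, and $|\Delta y(t)|\ge ce^{-(\lambda+\eta)t}$.

The two solutions cannot both start in $\mathcal N$. Each line parallel to $\xi$ thus meets $\mathcal N$ at most once, and $\mathcal N$ is a null set by Fubini's theorem.

Every point of $\Omega$ whose solution avoids $K_{\delta_0}$ is carried into $\mathcal N$ at some integer time. On each compact sublevel set, the flow maps have Lipschitz inverses by Gronwall's inequality. These points therefore form a null set. ◁

**Proof of Lemma 2.5:** Fix $j\in J$ and write $s,\omega,\kappa$ for $s_j,\omega_j,\kappa_j$. Choose smooth coordinates $(s,\chi)$ centered at $0$, and let $\bar x$ have coordinates $(0,\chi(x))$. Since $\nabla s(0)\xi=0$, we have $|x-\bar x|=O(|s(x)|)=O(\nu|y|)$.

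The function $H_l(x,h)=s(X_l(x,h))$ is $C^6$. It satisfies $H_l(x,0)=s$ and $\partial_hH_l(x,0)=-\zeta_l\omega s$. Integrating $\partial_sH_l$ from $\bar x$ to $x$ gives

$$H_l(x,h)=s(x)\big(1-\zeta_l\omega^*h+O(h(|x|+h))\big)+H_l(\bar x,h).\tag{A.2}$$

We have $X_l(0,h)=0$, and $D_xX_l(0,h)$ is a polynomial in $h\Lambda$. By (A.1), for every $h$ the restriction of $H_l(\cdot,h)$ to $\{s=0\}$ vanishes at $0$ together with its derivative. Hence

$$\partial_h^mH_l(\bar x,h)=O(y^2)\qquad(m\le4).\tag{A.3}$$

It remains to compute the first Taylor coefficients in $h$ at $\bar x$. Put $\dot F=DF\,F$ and $\varphi=-\frac12D^2s(F,F)$. Differentiating $\nabla sF=-\omega s$ once and twice, and using $s=\nabla sF=0$ at $\bar x$, we find

$$\begin{aligned}
\nabla s\,\dot F&=2\varphi,\\
\nabla s\,DF\,\dot F&=-2\omega\varphi-D^2s(F,\dot F),\\
\nabla s\,D^2F(F,F)&=2\omega\varphi-2D^2s(F,\dot F)-D^3s(F,F,F).
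\end{aligned}\tag{A.4}$$

At $\bar x$ we have $F=-\lambda y\xi+O(\nu|y|)$ and $\dot F=\lambda^2y\xi+O(\nu|y|)$. Therefore

$$\varphi=\kappa y^2(1+O(\nu)),\qquad D^2s(F,\dot F)=2\lambda\kappa y^2(1+O(\nu)).$$

The stages starting from $\bar x$ expand as

$$X_l=\bar x+\zeta_lhF+h^2\sum_m\alpha_{lm}\zeta_m\,\dot F+O(h^3).$$

By (A.3) and (A.4), $H_l(\bar x,h)=-d_l\varphi h^2+O(h^3y^2)$. With (A.2), this proves (2.7). Since $d_{L+1}=-e_0$, it also proves (2.8) when $e_0\ne0$.

When $e_0=0$, the numerical solution differs from the exact one by

$$\tfrac12h^3\big(e_1D^2F(F,F)+e_2DF\,\dot F\big)+O(h^4);$$

see [5, Chapter II]. The exact solution from $\bar x$ stays in $\{s=0\}$. So (A.3) and (A.4) give

$$H_{L+1}(\bar x,h)=\kappa y^2h^3\big(e_1(\omega^*-2\lambda)-e_2(\omega^*+\lambda)+O(\nu+h)\big).$$

The constant in parentheses is $E_j$, so (A.2) gives (2.8). Multiplying by $(y/\hat y)^2$ and using (2.6) gives (2.9).

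Finally, apply Taylor's formula to the stage (2.4). Uniformly for $h\le r$, with an implied constant that depends on $r$,

$$s(X_l)=s(x)(1-\zeta_lh\,\omega(x))-\zeta_l^2h^2\kappa y^2(1+O(\nu)).$$

For small $\nu$, the inequality $s(X_l)\ge0$ gives (2.10). ◁
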